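# Weakly but not strongly consistent clustering of Gaussian processes by their forecasting functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline clustering of ergodic Gaussian processes by their best autoregressive forecasts of a fixed order, when the number of clusters is unknown. We construct a weakly consistent algorithm that needs no assumption on the decay of correlations. No algorithm is strongly consistent, even for invertible processes: every weakly consistent one errs infinitely often, with probability one, on some pair of processes. Two independent realizations of each process restore strong consistency. For clustering by any continuous function of finitely many autocovariances, we find the exact condition under which one realization is enough.

**MSC2020 numbers:** 62M10; 62H30; 60G15.

**Keywords:** consistent clustering; forecasting function; Gaussian processes; weak and strong consistency.

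## 1. Introduction

When the objects to be clustered are time series, one can ask that the correct partition be recovered as the series grow longer. An algorithm is weakly consistent if its probability of error tends to zero. It is strongly consistent if, almost surely, it makes only finitely many errors.

In [2], strongly consistent algorithms were given for clustering stationary ergodic processes by their distributions, and in [3] for clustering by covariance structure. They require the number of clusters or, in [2], bounds on mixing rates. Without such information, clustering of general ergodic processes is impossible even in the weak sense [5]. In [1], Adamyan grouped Gaussian ARMA processes by their forecasting functions, using the autoregressive distance of Piccolo [4]. He proved weak consistency when the number of clusters and a bound on the orders are known.

This raises a question: *is weak consistency ever the best that can be achieved in clustering by forecasts?* For correctly specified ARMA models it is not, since under the usual regularity conditions the orders and parameters have strongly consistent estimates [9]. But the order is often a modelling choice. An autoregression of order $p$, fitted to an arbitrary Gaussian process, estimates its best forecast from $p$ past values. If the number of clusters is known, the ergodic theorem and the argument of [2] still give strongly consistent clustering by this forecast. We therefore take the number of clusters to be unknown.

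For independent observations, a weakly consistent test can always be turned into a strongly consistent one [7]. Ryabko conjectured the same for ergodic processes [6, Conjecture 5.1], and Yao [8] recently disproved this with two families of processes built for the purpose. Topological conditions for strongly consistent testing are given in [10] and [11]. We know of no earlier separation of the two notions in a standard problem of time series analysis.

In this paper we show that clustering by forecasts is such a problem. A weakly consistent algorithm exists for all ergodic Gaussian processes, and it becomes strongly consistent if each process is observed twice (Theorem 3.1). With one realization, no algorithm is strongly consistent. More generally, clustering by a continuous function of finitely many autocovariances can be strongly consistent exactly when that function depends only on the autocovariances of $X_{t+2}-X_t$ (Theorem 3.3). The same gap appears in testing whether the lag-one autocorrelation is zero (Corollary 3.2).

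The reason is as follows. A very slow component of a process looks like a random constant. If this constant happens to be near zero, the sample shows no trace of it. As the sample grows and slower components are resolved, the unresolved constant moves like a Brownian motion. With one realization this motion is one-dimensional and keeps returning to zero. With two realizations, or at frequencies other than $0$ and $\pi$, it is planar and does not hit zero.

## 2. Problem setup

All processes are stationary, Gaussian and centred, with positive variance. We write $\gamma(h)=\int e^{\mathrm ihx}\mu(dx)$ for the autocovariances, where $\mu$ is the spectral measure on $\mathbb R/2\pi\mathbb Z$. Let $\mathcal E$ be the class of ergodic processes. By [12], $X\in\mathcal E$ if and only if $\mu$ has no atoms.

**Definition 2.1** (Invertibility). *A process $X\in\mathcal E$ is invertible if its innovations are nondegenerate and equal $\sum_{j\ge0}\pi_jX_{t-j}$ with $\sum_j|\pi_j|<\infty$. We denote this class by $\mathcal I$.*

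Fix $p\ge0$ and put $c(X)=(\gamma(0),\dots,\gamma(p))$. For $X\in\mathcal E$ this vector lies in the open convex cone
$$\mathcal C_p=\{c\in\mathbb R^{p+1}:\ (c_{|j-k|})_{j,k=0}^p\text{ is positive definite}\}.$$
The *forecasting function of memory $p\geq 1$* is
$$\mathbb E[X_t\mid X_{t-1},\dots,X_{t-p}]=\sum_{j=1}^p\phi_jX_{t-j},\qquad \phi=\Phi_p(c(X)),$$
where $\Phi_p(c)=\big[(c_{|j-k|})_{j,k=1}^p\big]^{-1}(c_1,\dots,c_p)^{\top}$. The Euclidean distance between two such vectors $\phi$ is the Piccolo distance between the corresponding AR($p$) models.

By Yule–Walker theory [13], every $c\in\mathcal C_p$ equals $c(Y)$ for a causal autoregression $Y$ of order at most $p$, whose coefficients are $\Phi_p(c)$. In particular, $\Phi_p(c)=\Phi_p(c')$ if and only if $c$ and $c'$ are proportional.

We call any continuous map $\Phi:\mathcal C_p\to\mathbb R^d$ a *feature*. The main example is $\Phi_p$.

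The data $\mathcal D=\{\mathbf x_i\}_{i=1}^N$ come from processes $X^{(1)},\dots,X^{(N)}$. In the *single setting*, $\mathbf x_i$ consists of the first $n_i$ values of $X^{(i)}$. In the *doubled setting*, it also contains the first $n_i$ values of an independent copy of $X^{(i)}$.

**Definition 2.2** (Ground truth). *The partition $\mathcal G$ of $\{1,\dots,N\}$ puts $i$ and $j$ together if and only if $\Phi(c(X^{(i)}))=\Phi(c(X^{(j)}))$.*

A clustering function $f$ maps $\mathcal D$ measurably to a partition. It is not told the number of clusters.

**Definition 2.3** (Consistency). *Let $n=\min_in_i$. The function $f$ is weakly consistent on a class if, for all processes in that class, $P(f(\mathcal D)=\mathcal G)\to1$ as $n\to\infty$. It is strongly consistent if, for all such processes, almost surely $f(\mathcal D)=\mathcal G$ whenever $n$ is large enough.*

Our positive results allow any dependence between different samples. The negative results use only independent samples of equal length.

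## 3. Main results

### 3.1. A data-driven bound on the estimation error

Let $X\in\mathcal E$. Put $Z=X$ in the single setting and $Z=(X+\mathrm iX')/\sqrt2$ in the doubled setting, where $X'$ is the independent copy. **The letter $m$ always denotes a power of two.** Define
$$\widehat c_m(h)=\frac1m\sum_{t=1}^m\operatorname{Re}(Z_{t+h}\overline{Z_t})\quad(0\le h\le p),\qquad M_m=\max_\lambda\Big|\frac1m\sum_{t=1}^mZ_te^{-\mathrm it\lambda}\Big|^2 .$$
The ratio $g_m=M_m/\widehat c_m(0)$ is a version of Fisher's statistic for hidden periodicities [14]. It lies in $[1/m,1]$, by the Parseval and Cauchy–Schwarz relations. Our error bound for $\widehat c_m$ is
$$\rho_m=\widehat c_m(0)\,\min\Big\{\sqrt{g_m}\,\log^3m,\ \big(\log(e/g_m)\big)^{-1/4}\Big\}.\tag{3.1}$$

Since $\widehat c_m$ and $\rho_m$ scale together, we assume $\gamma(0)=1$ in this subsection. We write $c=c(X)$, and $C$ denotes constants depending only on $p$. Put
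$$\omega_m=\max_\lambda\mu\big([\lambda-1/m,\lambda+1/m]\big).$$
As $\mu$ has no atoms, $\omega_m\downarrow0$. The kernel $D_m(x)=m^{-1}\sum_{t=1}^me^{\mathrm itx}$ satisfies
$$|D_m(x)|\le\min\Big\{1,\frac1{m|\sin(x/2)|}\Big\},\qquad |D_m(x)-1|\le m|x|,\qquad |D_m(x)|\ge0.8\ \text{ if }|x|\le\frac1m.\tag{3.2}$$

**Lemma 3.1.** *In both settings:*

(a) $\mathbb E|\widehat c_m-c|^2\le C\omega_m$;

(b) $P(M_m\le s\omega_m)\le C\sqrt s$ *for all* $s>0$;

(c) $|\widehat c_m-c|=O(\omega_m^{1/3})$ *almost surely;*

(d) $M_m\to0$ *almost surely.*

*Proof.* (a) In the single setting, the Gaussian fourth moment formula gives
$$\operatorname{Var}\widehat c_m(h)=\iint|D_m(x-y)|^2\big(1+e^{\mathrm ih(x+y)}\big)\mu(dx)\mu(dy).$$
For fixed $y$, cut the circle into arcs of length about $1/m$ and use (3.2). This bounds the variance by $C\omega_m\sum_{k\ge1}k^{-2}$. The doubled estimate is the average of two single ones.

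(b) Let $\lambda$ attain the maximum in $\omega_m$. The variable $m^{-1}\sum_tZ_te^{-\mathrm it\lambda}$ has second absolute moment $\int|D_m(x-\lambda)|^2\mu(dx)\ge\omega_m/2$. So its real or imaginary part is Gaussian with variance at least $\omega_m/4$.

(c) Let $m_j$ be the least $m$ with $\omega_m\le2^{-j}$. For $m\ge m_j$, split the sum defining $\widehat c_m$ into blocks of length $m_j$. Then $|\widehat c_m-c|$ is at most the average of the first $m/m_j$ terms of a stationary sequence, each distributed as $|\widehat c_{m_j}-c|$. The maximal ergodic inequality and (a) give
$$P\Big(\sup_{m\ge m_j}|\widehat c_m-c|>2^{-j/3}\Big)\le C2^{-j/6}.$$
Apply the Borel–Cantelli lemma, and for each $m$ choose $j$ with $2^{-j-1}<\omega_m\le2^{-j}$.

(d) In the single setting, van der Corput's inequality gives, for $H\le m$,
$$M_m\le\frac2H\sum_{|h|<H}\Big|\frac1m\sum_{t=1}^{m-|h|}X_tX_{t+|h|}\Big|.$$
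Hence $\limsup M_m\le2H^{-1}\sum_{|h|<H}|\gamma(h)|$ almost surely. By Wiener's lemma for atomless measures, this tends to zero as $H\to\infty$. In the doubled setting, $M_m$ is at most the sum of the two single statistics. $\square$

By (b), a small value of $M_m$ at a fixed time indicates that $\omega_m$ is small. Strong consistency needs such a statement at all large times simultaneously. Put $\beta_m=0$ in the doubled setting, and
$$\beta_m=\mu\{x:|\sin x|\le4/m\}$$
in the single setting.

**Proposition 3.1.** *Almost surely, for all large $m$,*
$$\omega_m\le\max\Big\{2\beta_m,\ \frac{8}{\log(1/M_m)}\Big\}.$$

*Proof.* Fix a small $\varepsilon=2^{-j}$. Let $m^*$ be the largest $m$ with $\omega_m\ge\varepsilon$, and let $\lambda$ attain the maximum in $\omega_{m^*}$. The nested arcs $I_m=[\lambda-1/m,\lambda+1/m]$ satisfy $\mu(I_m)\ge\varepsilon$ for all $m\le m^*$. Let $J$ consist of all $m\le m^*$ in the doubled setting, and of those with $m|\sin\lambda|\ge3$ in the single setting.

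Write $Z_t=\int e^{\mathrm itx}\zeta(dx)$ and set
$$G_m=\int D_m(x-\lambda)\,\zeta(dx),\qquad B_m=\zeta(I_m),\qquad \sigma_m^2=\mathbb E|G_m-B_m|^2.$$
Then $M_m\ge|G_m|^2$. We regard $G_m$ and $B_m$ as vectors in $\mathbb R^2$ and use three facts.

First, $\sum_m\sigma_m^2\le C$. This comparison of averages with spectral increments goes back to Gaposhkin [15]. To prove it, let $y$ be the distance from $x$ to $\lambda$ on the circle. By (3.2), $|D_m(x-\lambda)-\mathbf 1_{I_m}(x)|$ is at most $my$ if $my\le1$, and at most $\pi/(my)$ otherwise. The squares have a bounded sum over powers of two.

Second, $(B_m)_{m\in J}$ is distributed as a standard planar Brownian motion at the times $\mu(I_m)/2\in[\varepsilon/2,1]$. Indeed, $\mathbb E\,\zeta(A)\overline{\zeta(A')}=\mu(A\cap A')$, so it suffices to check that $\mathbb E\,\zeta(A)\zeta(A')=0$ for these arcs. In the doubled setting this holds for all sets. In the single setting the expectation equals $\mu(A\cap(-A'))$. It vanishes because the arcs $I_m$, $m\in J$, are nested and avoid $0$ and $\pi$.

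Third, for $m\in J$ the vector $G_m$ has variance at least $\varepsilon/25$ in every direction. In the doubled setting its law is rotation invariant and $\mathbb E|G_m|^2\ge0.64\,\varepsilon$. In the single setting, for $|v|=1$,
$$\operatorname{Re}(\bar vG_m)=\frac12\int\big(\bar vD_m(x-\lambda)+vD_m(x+\lambda)\big)\zeta(dx).$$
On $I_m$ we have $|D_m(x-\lambda)|\ge0.8$ and $|D_m(x+\lambda)|\le0.4$, which gives the claim.

Now put $b=e^{-1/\varepsilon}$. The expected time that planar Brownian motion spends in the disc $\{|z|\le b\}$ during $[\varepsilon/2,2]$ is at most $\frac12b^2\log(4/\varepsilon)$. Started anywhere in the disc, its expected time there during the next unit of time is at least
$$\int_{b^2}^1\frac{e^{-2}b^2}{2t}\,dt=e^{-2}b^2\log(1/b).$$
The strong Markov property therefore gives
$$P\Big(\min_{m\in J}|B_m|\le b\Big)\le C\varepsilon\log(4/\varepsilon).\tag{3.3}$$

For $m\in J$, write $B_m-G_m=A_mG_m+W_m$, where $A_m$ is a real $2\times2$ matrix and $W_m$ is independent of $G_m$. Then $\mathbb E|W_m|^2\le\sigma_m^2$ and $\|A_m\|\le C\varepsilon^{-1/2}$. For small $\varepsilon$, the inequalities $|G_m|\le b^2$ and $|B_m|>b$ force $|W_m|>b/2$. By independence,
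$$\sum_{m\in J}P\big(|G_m|\le b^2,\ |B_m|>b\big)\le\sum_{m\in J}\frac{Cb^4}{\varepsilon}\cdot\frac{4\sigma_m^2}{b^2}\le\frac{Cb^2}{\varepsilon}.\tag{3.4}$$

The bounds (3.3) and (3.4) are summable over $\varepsilon=2^{-j}$. So almost surely, for all small such $\varepsilon$, we have $M_m>e^{-4/\varepsilon}$ for every $m\in J$.

Given a large $m$, choose $\varepsilon=2^{-j}$ with $\varepsilon\le\omega_m<2\varepsilon$. Then $m\le m^*$. If $m\in J$, we get $\varepsilon<4/\log(1/M_m)$. If $m\notin J$, then $|\sin x|\le4/m$ on $I_m$, so $\varepsilon\le\beta_m$. $\square$

**Proposition 3.2.** *In both settings, $\rho_m\to0$ almost surely and $|\widehat c_m-c|/\rho_m\to0$ in probability. The latter convergence is almost sure if $\beta_m=O(1/\log m)$.*

*Proof.* By Lemma 3.1(c) and (d), $\rho_m\to0$ and $\rho_m/\sqrt{M_m}\to\infty$ almost surely. By (a) and (b), $|\widehat c_m-c|/\sqrt{M_m}$ is bounded in probability. This proves the first assertion.

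By (a) and (b) again, the events
$$\{|\widehat c_m-c|>\sqrt{\omega_m}\log m\}\quad\text{and}\quad\{M_m\le\omega_m/\log^3m\}$$
have summable probabilities over powers of two. Hence $|\widehat c_m-c|=O(\sqrt{g_m}\log^{5/2}m)$ almost surely.

If $\beta_m=O(1/\log m)$, then Proposition 3.1 and $g_m\ge1/m$ give $\omega_m=O(1/\log(e/g_m))$. By (c), $|\widehat c_m-c|=O\big((\log(e/g_m))^{-1/3}\big)$. So the error is negligible compared with both terms in (3.1). $\square$

### 3.2. Consistency of Algorithm 1

Below, $\Phi(K)$ denotes the image of the part of $K$ on which $\Phi$ is defined.

> **Algorithm 1.** Clustering without the number of clusters
>
> **Require:** $\mathcal D$, $p$, $\Phi$
>
> 1. **for** $i=1,\dots,N$ **do**
>    - $m\leftarrow$ the largest power of two with $m+p\le n_i$
>    - compute $\widehat c_m$ and $\rho_m$ from $\mathbf x_i$
>    - $K_i\leftarrow$ the closed ball with centre $\widehat c_m$ and radius $\rho_m$
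> 2. Join $i$ and $j$ by an edge if $\Phi(K_i)\cap\Phi(K_j)\ne\emptyset$.
>
> **Output:** the connected components of this graph

**Theorem 3.1.** *For every feature $\Phi$, Algorithm 1 is*

(i) *weakly consistent on $\mathcal E$ in the single setting;*

(ii) *strongly consistent on $\mathcal E$ in the doubled setting;*

(iii) *strongly consistent in the single setting on those $X\in\mathcal E$ for which $\mu\{x:|\sin x|\le r\}=O(1/\log(1/r))$ as $r\to0$.*

*Proof.* Almost surely, each ball $K_i$ shrinks to the point $c(X^{(i)})$. By continuity of $\Phi$, eventually no edge joins different true clusters. If every $K_i$ contains $c(X^{(i)})$, then any two members of a true cluster are joined. By Proposition 3.2, this happens with probability tending to one in case (i), and almost surely for all large $n$ in cases (ii) and (iii). $\square$

### 3.3. Failure of strong consistency

From now on we work in the single setting. Put
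$$e_+=(1,1,\dots,1),\qquad e_-=(1,-1,\dots,(-1)^p).$$
These are the autocovariance vectors of a random constant and of a random multiple of $(-1)^t$.

**Theorem 3.2.** *Let $c^*\in\mathcal C_p$ and $t_0>0$. Let $Y$ be a random element with a fixed law, independent of $X$, and let $E_n$ be events determined by $(X_1,\dots,X_n,Y)$. Suppose that $P(E_n)\to1$ whenever*
$$X\in\mathcal I\quad\text{and}\quad c(X)=c^*-te_+\ \text{ for some } 0<t\le t_0 .$$
*Then there is $X\in\mathcal I$ with $c(X)=c^*$ for which, almost surely, infinitely many $E_n$ occur.*

We build $X$ from sums of independent AR(1) processes, as in Granger's aggregation model [16]. Defeating a test with ever slower components is a familiar device [5], [8]. The difficulty here is that a slow Gaussian component is usually visible to the test, as Lemma 3.1(b) shows.

Let $\gamma^*$ be the autocovariance function of the autoregression associated with $c^*$. Spectral densities are taken with respect to $dx/2\pi$. Fix $T\in(0,t_0]$ such that $(2p+1)T$ is less than the minimum of the spectral density of $\gamma^*$. For a measure $\nu$ on $[0,1]$ of mass $|\nu|\le T$, put $\widehat\nu(h)=\int a^{|h|}\nu(da)$ and
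$$\gamma_\nu(h)=\Big[\gamma^*(h)-\mathbf 1_{|h|\le p}\big(\widehat\nu(h)+T-|\nu|\big)\Big]+\widehat\nu(h).\tag{3.5}$$
By the choice of $T$, the bracket is an absolutely summable autocovariance function with a strictly positive spectral density $f_0$. The last term is a mixture of AR(1) autocovariances. So (3.5) defines a process $X^\nu$ with nondegenerate finite-dimensional laws. Writing $\delta_a$ for the unit mass at $a$, we have
$$c(X^\nu)=c^*-(T-|\nu|)e_+,\qquad \gamma_{\nu+u\delta_1}=\gamma_\nu+u.\tag{3.6}$$
Thus adding $u\delta_1$ to $\nu$ adds an independent $N(0,u)$ constant to the process.

**Lemma 3.2.** *If $\nu(\{1\})=0$, then $X^\nu\in\mathcal I$.*

*Proof.* The process has spectral density $f_0+f_1$, where
$$f_1(x)=\int\frac{1-a^2}{1+a^2-2a\cos x}\,\nu(da),$$
so it is ergodic. For a density $w$ with integrable logarithm, let $\Pi_w(z)=\exp(-\sum_{l\ge1}\ell_lz^l)$, where $\ell_l$ are the Fourier coefficients of $\log w$. By the Kolmogorov–Szegő factorization, $1/w$ is proportional to $|\Pi_w|^2$ on the circle, and $\Pi_w$ is the transfer function of the innovation filter. We must show that $\Pi_{f_0+f_1}$ has absolutely summable coefficients.

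First take $w=1+f_1$, with $\nu$ supported on points $0<a_1<\dots<a_k<1$. As a function of $y=2\cos x$, it is rational of degree $k$, increases between its poles $a_j+1/a_j$, and tends to $1$ at infinity. Its zeros are therefore $b_j+1/b_j$ with $0<b_1<a_1<\dots<b_k<a_k$. This interlacing gives
$$\Pi_w(z)=\prod_{j=1}^k\frac{1-a_jz}{1-b_jz}=1-\sum_{j=1}^k\frac{\alpha_jz}{1-b_jz},\qquad\alpha_j>0.$$
Since $\Pi_w(1)>0$, the absolute values of the coefficients sum to at most $2$.

For general $\nu$, the function $w=1+f_1$ is an $L^1$ limit of such functions. All of them are at least $1$, so their logarithms also converge in $L^1$. Hence the coefficients of $\Pi_w$ are limits of the corresponding coefficients, and the bound $2$ persists by Fatou's lemma.

It follows that $(f_0+f_1)/w=1+(f_0-1)/w$ has an absolutely convergent Fourier series. It is bounded below by $\min(1,\min f_0)>0$. By the Wiener–Lévy theorem, its logarithm also has an absolutely convergent Fourier series. So both factors in $\Pi_{f_0+f_1}=\Pi_w\,\Pi_{(f_0+f_1)/w}$ have absolutely summable coefficients. $\square$

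The next lemma says that a discrete version of Brownian local time at zero is unlikely to be small, however irregular the time steps are.

**Lemma 3.3.** *Let $r_k$ decrease strictly to $0$, with $u_k=r_k-r_{k+1}\le\varepsilon^2r_0$. Let $\xi_j$ be independent standard normal variables, and put*
$$R_k=\sum_{j\ge k}\sqrt{u_j}\,\xi_j,\qquad L_k=\sqrt{u_k}\,e^{-R_k^2/(2u_k)},\qquad L=\sum_{k\ge0}L_k.$$
*Then $P(L\le\varepsilon\sqrt{r_0})\le5\sqrt\varepsilon$.*

*Proof.* By scaling, take $r_0=1$. For standard normal $\xi$ and real $x$,
$$\mathbb E|x+\xi|-|x|\le\sqrt{2/\pi}\,e^{-x^2/2}\le\sqrt2\,e^{-x^2/4}=2\,\mathbb Ee^{-(x+\xi)^2/2}.$$
Fix $K$. It follows that $|R_k|-2\sum_{k\le j<K}L_j$ is a supermartingale as $k$ decreases from $K$ to $0$.

Stop at the first index $\tau$ where the sum exceeds $\varepsilon$, or at $\tau=0$ if there is none. Since each $L_j\le\varepsilon$, the stopped sum is at most $2\varepsilon$. Hence $\mathbb E|R_\tau|\le\sqrt{r_K}+4\varepsilon$.

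On $\{L\le\varepsilon\}$ we have $\tau=0$. Letting $K\to\infty$ gives $\mathbb E[|R_0|;L\le\varepsilon]\le4\varepsilon$. Therefore
$$P(L\le\varepsilon)\le P(|R_0|\le\sqrt\varepsilon)+4\sqrt\varepsilon\le5\sqrt\varepsilon.\qquad\square$$

*Proof of Theorem 3.2.* Write $P_\nu$ for the law of $(X^\nu,Y)$. By Lemma 3.2, (3.6) and the hypothesis,
$$P_\nu(E_n)\to1\qquad\text{if }|\nu|<T\text{ and }\nu(\{1\})=0.\tag{3.7}$$
For fixed $n$, the law of $(X_1^\nu,\dots,X_n^\nu)$ is continuous in total variation as $\nu$ varies in the weak topology.

*Step 1: reduction to a density statement.* In the compact metrizable space $\mathcal N=\{\nu:|\nu|=T\}$, the sets
$$O_l=\Big\{\nu:\ P_\nu\Big(\bigcup_{n\ge l}E_n\Big)>1-\frac1l\Big\}$$
are open. The sets $\{\nu:\nu(\{1\})<1/l\}$ are open and dense. If every $O_l$ is dense, Baire's theorem gives a $\nu$ in all these sets, and $X^\nu$ is the required process.

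The measures $\nu_0+r_0\delta_1$, with $\nu_0$ finitely supported in $[0,1)$ and $r_0=T-|\nu_0|>0$, are dense in $\mathcal N$. Fix one of them, an integer $l$, and $a_{-1}\in(0,1)$. It suffices to find
$$\nu=\nu_0+\sum_{k\ge0}u_k\delta_{a_k}\in O_l\qquad\text{with all } a_k\in[a_{-1},1).\tag{3.8}$$
Choose $\varepsilon>0$ with $5\sqrt\varepsilon+4\varepsilon<1/l$.

*Step 2: the construction.* Suppose that $\nu_k=\nu_0+\sum_{j<k}u_j\delta_{a_j}$ has been defined, with $r_k=T-|\nu_k|>0$. By (3.7), we can choose $n_k\ge l+k$ such that $P_{\nu_k}(E_{n_k}^c)<\varepsilon^2$. Let $u_k$ be the **largest** $u\in[0,\varepsilon^2r_k]$ for which
$$P_{\nu_k+u\delta_1}(E_{n_k}^c)\le\varepsilon^2.\tag{3.9}$$
By continuity, $u_k$ exists and is positive. Also $r_{k+1}=r_k-u_k>0$.

For $v\in[u_k,r_k]$, let $Q_{k,v}$ be the law of
$$(X^{\nu_k}_1+R,\ \dots,\ X^{\nu_k}_{n_k}+R,\ R),$$
where $R\sim N(0,v)$ is independent of $X^{\nu_k}$. The covariance matrices of these laws form a compact set of positive definite matrices. We can therefore choose $a_k\in(a_{k-1},1)$ with the following property. For each such $v$, any centred Gaussian law whose covariances differ from those of $Q_{k,v}$ by at most $T(1-a_k^{n_k})$ is within total variation distance
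$$\eta_k=\tfrac12\varepsilon^2\sqrt{u_k/r_k}$$
of $Q_{k,v}$. This completes the induction and defines $\nu=\nu_0+\sum_ku_k\delta_{a_k}$.

By (3.5), we may realize $X^\nu$ as a sum of independent processes $U+\sum_j\sqrt{u_j}\,V^{(j)}$, where $V^{(j)}$ has autocovariances $a_j^{|h|}$. Put
$$R_k=\sum_{j\ge k}\sqrt{u_j}\,V_0^{(j)},\qquad v_k=\sum_{j\ge k}u_j\in(u_k,r_k].$$
Replacing $a_j$ by $1$ for all $j\ge k$ turns the covariance matrix of $(X_1^\nu,\dots,X^\nu_{n_k},R_k)$ into that of $Q_{k,v_k}$. It changes each entry by at most $T(1-a_k^{n_k})$. Hence
$$d_{TV}\big(\operatorname{Law}(X_1^\nu,\dots,X^\nu_{n_k},R_k),\ Q_{k,v_k}\big)\le\eta_k.\tag{3.10}$$

*Step 3: all the mass is used.* Suppose that $\lim r_k>0$, so that $|\nu|<T$. Since $v_k\to0$, we have $u_k<v_k\le\varepsilon^2r_k$ for large $k$. By maximality of $u_k$, inequality (3.9) fails at $u=v_k$. Then (3.6) and (3.10) give
$$P_\nu(E_{n_k}^c)>\varepsilon^2-\eta_k\ge\varepsilon^2/2$$
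for all large $k$, contradicting (3.7). Thus $r_k\to0$, $v_k=r_k$ and $\nu\in\mathcal N$.

*Step 4: some $E_{n_k}$ is likely to occur.* Define $L_k$ and $L$ as in Lemma 3.3, with $\xi_j=V_0^{(j)}$. Let $q_k(x)$ be the probability of $E_{n_k}^c$ when the observed process is $X^{\nu_k}+x$. Let $\varphi_v$ be the $N(0,v)$ density. Using (3.10), the bound $\varphi_{r_k}\le(2\pi r_k)^{-1/2}$, and then (3.9), we obtain
$$\begin{aligned}
\mathbb E[L_k;E_{n_k}^c]&\le\int\sqrt{u_k}\,e^{-x^2/(2u_k)}\varphi_{r_k}(x)q_k(x)\,dx+\sqrt{u_k}\,\eta_k\\
&\le\frac{u_k}{\sqrt{r_k}}\Big(\int\varphi_{u_k}(x)q_k(x)\,dx+\frac{\varepsilon^2}2\Big)\le\frac{2\varepsilon^2u_k}{\sqrt{r_k}} .
\end{aligned}$$
Moreover, $\sum_ku_k/\sqrt{r_k}\le\int_0^{r_0}r^{-1/2}dr=2\sqrt{r_0}$. So the event $F$ that no $E_{n_k}$ occurs satisfies $\mathbb E[L;F]\le4\varepsilon^2\sqrt{r_0}$. By Lemma 3.3 and Markov's inequality,
$$P_\nu(F)\le P(L\le\varepsilon\sqrt{r_0})+\frac{\mathbb E[L;F]}{\varepsilon\sqrt{r_0}}\le5\sqrt\varepsilon+4\varepsilon<\frac1l .$$
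This proves (3.8). $\square$

### 3.4. The exact condition for strong consistency

**Theorem 3.3.** *For a feature $\Phi$ in the single setting, the following are equivalent:*

(i) *some clustering function is strongly consistent on $\mathcal E$;*

(ii) *some clustering function is strongly consistent on $\mathcal I$;*

(iii) *$\Phi(c+te_+)=\Phi(c+te_-)=\Phi(c)$ for all $c\in\mathcal C_p$ and $t>0$.*

*Suppose that (iii) fails and $f$ is weakly consistent on $\mathcal I$. Then there are $X\in\mathcal I$ and an independent autoregression $Y$ of order at most $p$, with $c(X)=c(Y)$, such that almost surely $f$ separates their samples for infinitely many $n$.*

*Proof.* Clearly (i) implies (ii). Strong consistency implies weak consistency, so the last assertion will show that (ii) implies (iii).

Suppose that (iii) fails. Multiplying every series by $(-1)^t$ preserves $\mathcal I$ and the class of autoregressions, and exchanges $e_+$ and $e_-$. So we may assume $\Phi(c+se_+)\ne\Phi(c)$ for some $c$ and $s>0$. Let $t_0$ be the least $t\in[0,s]$ with $\Phi(c+te_+)=\Phi(c+se_+)$, and put $c^*=c+t_0e_+$. Then $t_0>0$, and
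$$\Phi(c^*-te_+)\ne\Phi(c^*)\qquad(0<t\le t_0).$$
Let $Y$ be the autoregression with $c(Y)=c^*$. Let $E_n$ be the event that $f$ separates the samples of length $n$ from $X$ and $Y$. Weak consistency gives the hypothesis of Theorem 3.2, and its conclusion is the last assertion.

Now assume (iii). Each set $\mathcal C_p\cap(c+\operatorname{span}\{e_+,e_-\})$ is convex and relatively open. On it $\Phi$ is locally constant, hence constant. If $p\le1$, this makes $\Phi$ constant and (i) is trivial.

For $p\ge2$, define $S:\mathbb R^{p+1}\to\mathbb R^{p-1}$ by
$$(Sc)_h=2c_h-c_{h+2}-c_{|h-2|},\qquad0\le h\le p-2.$$
This map is onto, with kernel $\operatorname{span}\{e_+,e_-\}$. Hence $\Phi=\Psi\circ S$ for a continuous function $\Psi$ on the open set $S\mathcal C_p$.

The vector $Sc(X)$ consists of the autocovariances of $X_{t+2}-X_t$ at lags $0,\dots,p-2$. This process has spectral measure $4\sin^2x\,\mu(dx)$. It therefore belongs to $\mathcal E$ and satisfies the condition of Theorem 3.1(iii). The proof of that theorem applies unchanged to $\Psi$ on its open domain. So Algorithm 1, run on the differenced series with $\Psi$, is strongly consistent. $\square$

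For example, clustering by the variance of $X_{t+k}-X_t$, $k\geq 1$, can be made strongly consistent if and only if $k$ is even.

For $p\ge1$ and $t>0$, the vector $c+te_+$ is never proportional to $c\in\mathcal C_p$. So $\Phi_p$ violates (iii), and we obtain the answer to our question.

**Corollary 3.1.** *Let $p\ge1$, and let the number of clusters be unknown. With one realization of each process, ergodic Gaussian processes can be clustered by their forecasting functions of memory $p$ weakly consistently, but not strongly consistently, even if they are known to be invertible. With two independent realizations of each process, they can be clustered strongly consistently.*

The same argument applies to the classical hypothesis of no first-order serial correlation.

**Corollary 3.2.** *Consider testing $\gamma(1)=0$ against $\gamma(1)\ne0$, within $\mathcal E$ or within $\mathcal I$. The test that rejects when $|\widehat c_m(1)|>\rho_m$ is weakly consistent with one realization and strongly consistent with two. With one realization, no test is strongly consistent. Moreover, any stopping rule that stops almost surely under every alternative also stops almost surely under some null process.*

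*Proof.* The positive statements follow from Proposition 3.2 with $p=1$. For the negative ones, apply Theorem 3.2 with $c^*=(1,0)$. Take $E_n$ to be the event of rejecting at time $n$, or of stopping by time $n$. $\square$
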